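# Logarithmic Regret for Joint Pricing and Inventory Replenishment with Nonparametric Demand Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm prices and replenishes a non-perishable product for $T$ periods and backlogs unmet demand. Both the demand curve and the error distribution are unknown. Chen, Chao and Ahn (2019) proved that a total regret of $O(\sqrt T)$ is attainable and presented this rate as unimprovable. We show that under their own assumptions the optimal rate is $\Theta(\log T)$. Our algorithm has no tuning parameters and is not told whether demand is additive or multiplicative. We also treat bounded errors whose probability within distance $z$ of the endpoints is of order $z^\alpha$. The minimax regret is of order $\log T$ for $\alpha=1$, $T^{1-1/\alpha}$ for $1<\alpha<2$, $\sqrt{T/\log T}$ for $\alpha=2$, and $\sqrt T$ for $\alpha>2$. The same algorithm attains all four rates without knowing $\alpha$.

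**Keywords:** dynamic pricing, inventory control, demand learning, nonregular estimation, minimax regret.

## 1 Introduction

A seller who does not know how demand responds to price must experiment, and experiments cost profit. If the seller also holds stock, it must learn the spread of demand as well, and leftover stock restricts its later decisions. Federgruen and Heching (1999) studied the complete-information problem. We ask how much profit must be lost when demand is learned from data.

Chen, Chao and Ahn (2019), henceforth CCA, gave a nonparametric algorithm for this problem. Their main theorem bounds the total regret by $O(\sqrt T)$, that is, $O(T^{-1/2})$ per period. They infer optimality from the lower bound of Keskin and Zeevi (2014). That lower bound, however, concerns errors with finite Fisher information, such as Gaussian errors. CCA assume an error density that is bounded away from zero on a bounded support. Such a density jumps at both endpoints, so the lower bound does not apply. We use these jumps to reduce the regret to $O(\log T)$.

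**Positioning of this paper.** For pure pricing, Besbes and Zeevi (2015) obtained regret $O(\sqrt T\log^2T)$. CCA removed the logarithms and added inventory. Later work has mainly changed the model. With lost sales and censored demand, Chen, Chao and Shi (2021) obtained $T^{1/2+o(1)}$. Chen, Wang and Zhou (2024) improved this to $\tilde O(\sqrt T)$ for concave profit and obtained $\tilde O(T^{3/5})$ without concavity. Han, Ding and Zhang (2026) and Han et al. (2026) added covariates, again with rates of order $\sqrt T$ or larger. With a fixed price, the newsvendor problem has minimax regret $\Theta(\log T)$ under a density lower bound (see Lyu et al. 2024). To our knowledge, no rate below $\sqrt T$ was known for the joint problem of CCA.

**Challenges and contributions.** Under the assumptions of CCA, $n$ observations at one price locate the endpoints of demand to within order $1/n$. Three difficulties remain.

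1. Profit depends on the whole error distribution, which can be estimated only to within order $n^{-1/2}$.
2. The curvature of the profit and the behavior of the error near its endpoints are unknown, so step sizes cannot be tuned to them.
3. Each new price needs an accurate stocking level before any demand has been seen at that price, and leftover stock may block that level.

Our contributions are as follows.

(i) We improve CCA's bound from $O(\sqrt T)$ to $O(\log T)$ under a subset of their assumptions. The result covers location–scale demand, which contains both of their models.

(ii) We prove a matching $\Omega(\log T)$ lower bound, which holds even if the error distribution is known.

(iii) We determine the minimax rate, up to constants, for every endpoint exponent $\alpha\ge1$, and one algorithm attains it for all $\alpha$. We also show that $\sqrt T$ regret is unavoidable if the shape of the demand distribution may vary with price.

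**Approaches to designing nonparametric algorithms.** Several of our ingredients are classical. Fast location estimation for nonregular densities is treated by Woodroofe (1972) and Ibragimov and Has'minskii (1981), and in regression by Hall and Van Keilegom (2009) and Jirak et al. (2014). The closest idea in online learning is in Kleinberg et al. (2019, Section 4.4), who improve Lipschitz bandit bounds when the noise has a known nonregular shape. Chen, Wang and Zhou (2024) and Han et al. (2026) compare prices by exploiting an error law common to all prices, at the usual $n^{-1/2}$ accuracy.

Our price search combines finite differences (Kiefer and Wolfowitz 1952) with an up-and-down walk (Dixon and Mood 1948) whose step shrinks after a reversal (Kesten 1958). Our comparison of two prices imitates common random numbers, which are known to accelerate such methods in simulation (L'Ecuyer and Yin 1998). Our lower bound uses nested perturbations, as does Kleinberg (2005).

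**Organization of this paper.** Section 2 gives the model and the algorithm, and Section 3 states the results. Section 4 derives them from a few propositions, and Section 5 concludes. Appendices A and B complete the proofs of the upper and lower bounds. Appendix C compares our assumptions with those of CCA.

## 2 Problem Formulation and Learning Algorithm

In period $t$ the firm sees its inventory $x_t$, with $x_1=0$. It chooses a price $p_t\in\mathcal P=[p^l,p^h]$ and a level $y_t\in\mathcal Y=[y^l,y^h]$ with $y_t\ge x_t$. Here $0\le p^l<p^h$ and $y^l\ge0$. Orders arrive at once. The firm then observes the demand

$$D_t=a(p_t)+s(p_t)\,\xi_t, \tag{1}$$

and $x_{t+1}=y_t-D_t$. The errors $\xi_t\in[0,1]$ are i.i.d. with a continuous distribution function $F$. The functions $a\ge0$, $s>0$ and $F$ are all unknown. An admissible policy uses only past observations and independent randomization.

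Model (1) contains both models of CCA. For an error $\epsilon\in[l,u]$, put $\xi=(\epsilon-l)/(u-l)$. Multiplicative demand $\lambda(p)\epsilon$ has $a=l\lambda$ and $s=(u-l)\lambda$. Additive demand $\lambda(p)+\epsilon$ has $a=\lambda+l$ and $s=u-l$. Demand is nonnegative throughout.

With unit holding and backlog costs $h,b>0$, the expected one-period profit is

$$G(p,y)=p\,\mathbb E D-h\,\mathbb E(y-D)^+-b\,\mathbb E(D-y)^+,$$

where $D$ is the demand at price $p$.

**Clairvoyant's problem.** Let $F^{-1}(u)=\inf\{z:F(z)\ge u\}$, and define

$$\tau=\frac b{b+h},\qquad z^*=F^{-1}(\tau),\qquad \mu=\mathbb E\xi,\qquad C(z)=\mathbb E\big[h(z-\xi)^++b(\xi-z)^+\big].$$

The function $G(p,\cdot)$ is concave and $(h+b)$-Lipschitz on $\mathbb R$. It is maximized at $\bar y(p)=a(p)+s(p)z^*$, with value

$$Q(p)=p\,a(p)+\big(p\mu-C(z^*)\big)s(p). \tag{2}$$

Let $p^*$ maximize $Q$ over $\mathcal P$, and put $y^*=\bar y(p^*)$ and $G^*=G(p^*,y^*)$. We assume below that $\bar y(p)\in\mathcal Y$. The pair $(p^*,y^*)$ is then feasible in every period, so the complete-information optimum is $TG^*$.

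**Learning algorithm.** For $v\in\mathbb R^n$, write $v_{(1)}\le\dots\le v_{(n)}$ for its order statistics. Its empirical profit at price $p$ is

$$\hat Q(p;v)=\frac pn\sum_{j=1}^nv_j-\min_{y\in\mathbb R}\frac1n\sum_{j=1}^n\big[h(y-v_j)^++b(v_j-y)^+\big].$$

The algorithm uses three probability vectors $(w_1,\dots,w_{n/2})$. The *extreme* weights have $w_1=1$, the *harmonic* weights have $w_j\propto1/j$, and the *flat* weights have $w_j=2/n$. It also keeps an affine *stocking line* $\ell$. Let $\Pi$ denote projection onto $\mathcal Y$.

**Transport-and-Walk Algorithm (TWA)**

**Initialization.** Set $M_1=1$ and $\ell\equiv y^l$, and select the extreme weights.

**Main procedure.** In stage $i=1,2,\dots$, put $n=n_i=4^i$. Divide $\mathcal P$ into $M_i$ closed cells of width $\delta_i=(p^h-p^l)/M_i$. Start at the leftmost cell containing the most recent price (in stage 1, at the only cell). Steps 1–3 form a *round*.

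**Step 1. Setting prices and inventory levels.** Let $[p,p']$ be the current cell. Charge $p$ for $n$ periods and then $p'$ for $n$ periods. In each period use the target $Y_t=\Pi\ell(p_t)$ and set $y_t=\max\{Y_t,x_t\}$. Denote the two demand vectors by $D$ and $D'$.

**Step 2. Transporting the first sample.** Compute the anchors

$$L=\sum_{j\le n/2}w_jD_{(j)},\qquad U=\sum_{j\le n/2}w_jD_{(n+1-j)},$$

and compute $L',U'$ from $D'$ in the same way. Put

$$\tilde D_j=L'+\frac{U'-L'}{U-L}\,(D_j-L),\qquad j=1,\dots,n.$$

Replace $\ell$ by the line through $(p,D_{(\lceil\tau n\rceil)})$ and $(p',\tilde D_{(\lceil\tau n\rceil)})$.

**Step 3. Comparing and moving.** Let $\hat\Delta=\hat Q(p';\tilde D)-\hat Q(p;D)$. The round *points* right if $\hat\Delta\ge0$ and left otherwise. If the adjacent cell in that direction exists and has not been visited in this stage, move there and return to Step 1. Otherwise go to Step 4.

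**Step 4. Calibrating the next stage.** From the last vector $D'$, with $k=\sqrt n$, compute

$$\gamma=\frac{D'_{(k)}-D'_{(1)}+D'_{(n)}-D'_{(n+1-k)}}{D'_{(n)}-D'_{(1)}}.$$

Set up stage $i+1$ as follows.

| Condition | Weights | $M_{i+1}$ |
|---|---|---|
| $n\gamma^4<1/\log n$ | extreme | $\lceil\min\{1/\gamma,\sqrt n\}\rceil$ |
| $1/\log n\le n\gamma^4\le\log n$ | harmonic | $\lceil(n\log n)^{1/4}\rceil$ |
| $n\gamma^4>\log n$ | flat | $\lceil n^{1/4}\rceil$ |

**Remark 1.** All denominators are positive almost surely, because $F$ is continuous. Since $M_i\le2^i$, stage $i$ lasts between $2\cdot4^i$ and $2\cdot8^i$ periods. The only inputs are $\mathcal P,\mathcal Y,h$ and $b$.

**Algorithm overview.** Suppose the density of $\xi$ is bounded below. Then $\tilde D$ is within order $1/n$ of the demand that price $p'$ would have produced under the errors of the first sample. The $n^{-1/2}$ sampling error therefore almost cancels in $\hat\Delta$, leaving an error of order $1/n+\delta/\sqrt n$. Near $p^*$, the profit difference across a cell is of order $\delta^2$. A step $\delta\asymp n^{-1/2}$ thus suffices, and a round costs only $n\delta^2=O(1)$.

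**Performance metrics.** We study convergence of $(p_t,y_t)$ and the total regret

$$\mathrm{Reg}(\pi,T)=\mathbb E\sum_{t=1}^T\big(G^*-G(p_t,y_t)\big).$$

The regret reported by CCA is $\mathrm{Reg}(\pi,T)/T$.

## 3 Main Results

Let $\kappa(u)=F^{-1}(u)+1-F^{-1}(1-u)$ be the combined width of the two tails of probability $u$.

**Assumption A.** There are constants $K_0\ge1$, $m,r>0$ and $\alpha\ge1$ such that:

(i) On $\mathcal P$, the functions $a,s,1/s,|a'|,|s'|$ are at most $K_0$, and $a',s'$ are $K_0$-Lipschitz.

(ii) $Q'(p^*)=0$, and $Q'(p)(p^*-p)\ge m(p-p^*)^2$ for $p\in\mathcal P$.

(iii) $\bar y(p)\in\mathcal Y$ for $p\in\mathcal P$.

(iv) $|F(z)-\tau|\ge r|z-z^*|$ for $z\in[0,1]$.

(v) $\kappa(u)\le K_0u^{1/\alpha}$ for $u\in(0,1)$. If $\alpha>1$, then also $\kappa(u)\ge u^{1/\alpha}/K_0$.

**Proposition 1.** *Parts (ii), (v), (vi) and (viii) of CCA's Assumption 1 imply Assumption A with $\alpha=1$. The same holds for their Assumption 1′ on additive demand.*

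These parts are restated in Appendix C, where the proposition is proved.

**Example 1.** Uniform and truncated normal errors have $\alpha=1$. The symmetric triangular law has $\alpha=2$. The $\mathrm{Beta}(\alpha_1,\alpha_2)$ law has $\alpha=\max\{1,\alpha_1,\alpha_2\}$. All of them satisfy (iv).

Throughout, $K$ denotes a positive constant that may change from line to line. It depends only on $\mathcal P,\mathcal Y,h,b,K_0,m,r$ and $\alpha$, while $K(k)$ may also depend on $k$. Define

$$\Gamma_\alpha(T)=\begin{cases}\log T,&\alpha=1,\\ T^{1-1/\alpha},&1<\alpha<2,\\ \sqrt{T/\log T},&\alpha=2,\\ \sqrt T,&\alpha>2.\end{cases}$$

**Theorem 1 (Policy Convergence).** *Under Assumption A, the decisions of TWA satisfy $(p_t,y_t)\to(p^*,y^*)$ almost surely.*

**Theorem 2 (Regret Convergence Rate).** *Under Assumption A, for every $T\ge2$,*

$$\mathrm{Reg}(\mathrm{TWA},T)\le K\,\Gamma_\alpha(T),$$

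*and the expected number of price changes is at most $K\log T$. In particular, under the assumptions of CCA the regret per period is $O(\log T/T)$.*

The gain requires a new algorithm. In each of its stages, CCA's algorithm charges two prices for $I$ periods each, and these prices are of order $I^{-1/4}$ apart. By Assumption A(ii) such a stage loses order $\sqrt I$ on every instance.

**Theorem 3 (Lower Bounds).** *Fix $h,b>0$.*

*(a) For each $\alpha\ge1$ there are $\mathcal P,\mathcal Y,F$ and constants $K_0,m,r,K$ with the following property. For every $T\ge2$ and every policy $\pi$, some multiplicative instance with error law $F$ satisfies Assumption A and has $\mathrm{Reg}(\pi,T)\ge\Gamma_\alpha(T)/K$. For $\alpha=1$, these instances also satisfy parts (i)–(vi) and (viii) of CCA's Assumption 1.*

*(b) Without the structure (1), every policy has worst-case regret $\Omega(\sqrt T)$. This holds even if demand decreases stochastically in price, has a density between $1/2$ and $3/2$ on $[0,1]$ at every price, and yields a smooth, strongly concave $Q(p)=\max_yG(p,y)$.*

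The remaining part (vii) of CCA's assumption concerns an auxiliary optimization problem and does not involve the demand distribution. Theorems 2 and 3(a) show that $\Gamma_\alpha(T)$ is the minimax order of regret for every $\alpha\ge1$.

## 4 Sketches of Proofs

This section derives Theorems 1 and 2 from Propositions 2–4, which are proved in Appendix A. It then outlines the proof of Theorem 3, which is given in full in Appendix B. Put

$$\sigma_\alpha(n)=\begin{cases}n^{-1/\alpha},&1\le\alpha<2,\\ (n\log(n+1))^{-1/2},&\alpha=2,\\ n^{-1/2},&\alpha>2,\end{cases}\qquad\rho_i=\sqrt{\sigma_\alpha(n_i)}.$$

Note that $n_i\rho_i^2\ge1$ and $\rho_i\le\rho_{i-1}\le2\rho_i$.

We draw the errors in advance. To each stage $i$ and each index $j\le2^i$, attach two independent samples of size $n_i$ from $F$. They are used if stage $i$ visits its $j$th cell. No cell is visited twice in a stage, so this construction leaves the law of the process unchanged. Let $\mathcal F_i$ be generated by the samples attached to stages $1,\dots,i$. The grid and weights of stage $i$ are $\mathcal F_{i-1}$-measurable.

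### 4.1 Accuracy of a Round and of a Stage

The *proper* weights are the extreme ones if $\alpha<2$, the harmonic ones if $\alpha=2$, and the flat ones if $\alpha>2$. Given a constant $K_1$, call stage $i$ *regular* if it uses the proper weights and $\rho_i/K_1\le\delta_i\le K_1\rho_i$.

**Proposition 2.** *For a suitable $K_1$, stage $i$ is regular with probability at least $1-K16^{-i}$.*

**Proposition 3.** *There are random variables $W_J\ge1$, one for each cell $J=[p,p']$ of stage $i$, visited or not, such that the following hold if stage $i$ is regular.*

*(a) $\mathbb E[W_J^k\mid\mathcal F_{i-1}]\le K(k)$ for every integer $k\ge2$.*

*(b) A round on $J$ has $|\hat\Delta-(Q(p')-Q(p))|\le K\rho_i^2W_J$.*

*(c) The line $\ell$ computed in that round satisfies $Q(q)-G(q,\Pi\ell(q))\le K\rho_i^2W_J^2$ for all $q\in\mathcal P$ within distance $K_1\rho_i$ of $J$.*

*(d) That round contains at most $W_J$ periods with $y_t\ne Y_t$.*

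A uniform bound on $W_J$ over all cells would grow with the stage. We instead allow larger errors in cells far from $p^*$, where the profit is steeper. Define

$$d_J=\frac{\mathrm{dist}(J,p^*)}{\delta_i},\qquad \Xi_i=\max_J\frac{W_J}{\sqrt{1+d_J}},\qquad X_i=\max\{\Xi_{i-1},\Xi_i\}.$$

Some cell has $d_J=0$, so $\Xi_i\ge1$. For $i\ge2$, let $\mathcal E_i$ be the event that stages $i-1$ and $i$ are both regular.

**Proposition 4.** *We have $\mathbb E[X_i^6\mathbf 1_{\mathcal E_i}]\le K$. On $\mathcal E_i$, stage $i$ has at most $KX_i^2$ rounds, and each round has at most $KX_i^2$ periods with $y_t\ne Y_t$. Moreover, on $\mathcal E_i$ every period of the stage satisfies*

$$G^*-G(p_t,Y_t)\le K\rho_i^2X_i^4. \tag{3}$$

### 4.2 Proof of Theorem 1

Markov's inequality gives $\mathbb P(\mathcal E_i\cap\{X_i>\rho_i^{-1/4}\})\le K\rho_i^{3/2}$, which is summable. By Proposition 2 and the Borel–Cantelli lemma, almost surely both $\mathcal E_i$ and $X_i\le\rho_i^{-1/4}$ hold for all large $i$. Then (3) gives $G(p_t,Y_t)\to G^*$.

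The function $G$ is continuous on $\mathcal P\times\mathcal Y$, and its maximizer is unique by Assumption A(ii) and (iv). Hence $(p_t,Y_t)\to(p^*,y^*)$.

Fix $\varepsilon>0$ and take $t_0$ such that $Y_t\le y^*+\varepsilon$ for $t\ge t_0$. Since $y_t=\max\{Y_t,y_{t-1}-D_{t-1}\}$, induction gives

$$Y_t\le y_t\le\max\Big\{y^*+\varepsilon,\ y^h-\sum_{j=t_0}^{t-1}D_j\Big\}.$$

Cumulative demand diverges almost surely, because $D_j\ge\xi_j/K_0$. Thus $y_t\to y^*$. □

### 4.3 Proof of Theorem 2

The loss in any period lies in $[0,K]$. By Proposition 4, the loss of stage $i$ on $\mathcal E_i$ is at most

$$KX_i^2\big(n_i\rho_i^2X_i^4+X_i^2\big)\le Kn_i\rho_i^2X_i^6.$$

The complement of $\mathcal E_i$ contributes at most $K8^i16^{-i}$ to the expected loss. So stage $i$ has expected loss at most $Kn_i\rho_i^2$, and this is trivially true for $i=1$ as well. At most $\lceil\log_4T\rceil$ stages begin by period $T$. Therefore

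$$\mathrm{Reg}(\mathrm{TWA},T)\le K\sum_{i=1}^{\lceil\log_4T\rceil}4^i\sigma_\alpha(4^i).$$

For $\alpha=1$ every term equals one. For $\alpha>1$ the terms grow at least geometrically, so the sum is at most $KT\sigma_\alpha(T)\le K\Gamma_\alpha(T)$.

Each round changes the price at most twice. The expected number of rounds in stage $i\ge2$ is at most $K\mathbb E[X_i^2\mathbf 1_{\mathcal E_i}]+2^i\mathbb P(\mathcal E_i^c)\le K$. This bounds the number of price changes. □

### 4.4 Proof of Theorem 3

For $\alpha=1$, a single pair of instances gives only a constant lower bound, so we hide one sign at each scale. The $k$th sign moves $p^*$ by order $4^{-k}$ but moves the demand curve by only $O(16^{-k})$, uniformly in price. By period $t$, no policy can reliably detect a shift that is a small multiple of $\sigma_\alpha(t)$. The expected loss in period $t$ is therefore at least of order $\sigma_\alpha(t)$, and these losses sum to order $\Gamma_\alpha(T)$.

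## 5 Conclusion

Under the assumptions of Chen, Chao and Ahn, learning the price and the stocking level together has minimax regret $\Theta(\log T)$. This is the same order as learning the stocking level alone. The $\sqrt T$ rate returns when the error has thin edges ($\alpha>2$) or when the shape of demand changes with price. Our results do not cover unbounded errors or contaminated observations, and our constants are not uniform in $\alpha$. It would be useful to know how much of the gain survives a small fraction of outliers.

## Appendix A: Proofs for the Upper Bound

Write $\|\cdot\|_k$ for the $L^k$ norm. Besides binomial Chernoff bounds, we use two published inequalities.

* **DKW inequality** (Massart 1990). The empirical distribution function $F_n$ of $n$ i.i.d. observations satisfies $\mathbb P(\sqrt n\sup|F_n-F|>x)\le2e^{-2x^2}$.
* **Moment inequality** (a consequence of Boucheron et al. 2005, Theorems 2 and 4). Let $Z$ be a bounded function of independent variables $\xi_1,\dots,\xi_n$. Suppose that changing only $\xi_j$ can lower $Z$ by at most $B_j(\xi_1,\dots,\xi_n)\ge0$. Then, for $k\ge2$ and a constant $c_k$ depending only on $k$,

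$$\|Z-\mathbb EZ\|_k\le c_k\Big\|\Big(\sum_jB_j^2\Big)^{1/2}\Big\|_k\le c_k\Big(\sum_j\|B_j\|_k^2\Big)^{1/2}. \tag{4}$$

The second inequality in (4) is Minkowski's.

**Proof of Proposition 2.** Consider one sample of size $n=4^i$, with $i\ge2$. Put $k=\sqrt n$, $u=k/n$ and $S_j=\xi_{(j)}+1-\xi_{(n+1-j)}$. The statistic of Step 4 is $\gamma=(S_k-S_1)/(1-S_1)$. Since $S_k\le1$, we have $S_k-S_1\le\gamma\le S_k$.

The following bounds hold:

$$\mathbb P\big(\xi_{(k)}>F^{-1}(2u)\big)\le e^{-k/4},\qquad \mathbb P\big(\xi_{(k)}\le F^{-1}(u/2)\big)\le e^{-k/6},\qquad \mathbb P\big(\xi_{(1)}>F^{-1}(n^{-3/4})\big)\le e^{-n^{1/4}}.$$

The corresponding bounds hold in the upper tail. Outside an event of probability $4e^{-k/6}+2e^{-n^{1/4}}$, we therefore have

$$\kappa(u/2)-\kappa(n^{-3/4})\le\gamma\le\kappa(2u).$$

Take a union bound over the samples attached to stage $i$. With probability at least $1-K16^{-i}$, the last display holds for the sample actually used in Step 4.

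On this event, Assumption A(v) gives $\gamma\le2K_0n^{-1/(2\alpha)}$. If $\alpha>1$ and $n\ge K$, it also gives $\gamma\ge n^{-1/(2\alpha)}/(4K_0)$. For $n\ge K$ there are two cases.

* If $\alpha=1$, then $n\gamma^4\le K/n$. The extreme weights are selected, and $\sqrt n/(2K_0)\le M_{i+1}\le\sqrt n$.
* If $\alpha>1$, then $n\gamma^4$ is within constant factors of $n^{1-2/\alpha}$. The proper weights are selected, and $M_{i+1}$ is within constant factors of $1/\rho_i$.

In both cases stage $i+1$ is regular for a suitable $K_1$. The finitely many earlier stages are covered by enlarging $K$. □

The next lemma bounds the fluctuation of the anchors. For a sample of size $n=4^i$ from $F$, let

$$\Lambda=\sum_{j\le n/2}w_j\xi_{(j)},\qquad\Upsilon=\sum_{j\le n/2}w_j\xi_{(n+1-j)},\qquad H=\frac{\xi_{(n)}-\xi_{(1)}}{\Upsilon-\Lambda}.$$

**Lemma A1.** *With the proper weights, for every integer $k\ge2$,*

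$$\|\Lambda-\mathbb E\Lambda\|_k+\|\Upsilon-\mathbb E\Upsilon\|_k\le K(k)\,\sigma_\alpha(n),\qquad\|H\|_k\le K(k).$$

**Proof.** The $j$th order statistic of a uniform sample has $L^k$ norm at most $kj/n$. Since $F^{-1}(u)\le K_0u^{1/\alpha}$, this gives

$$\|\xi_{(j)}\|_k\le K(k)(j/n)^{1/\alpha}. \tag{5}$$

Replace the observation of rank $j$ by any other value. The new order statistic of rank $l$ is at most $\xi_{(l)}$ if $l<j$, and at most $\xi_{(l+1)}$ if $j\le l<n$. Put $w_{n/2+1}=0$. By summation by parts, $\Lambda$ rises by at most

$$\sum_{l=j}^{n/2}w_l\big(\xi_{(l+1)}-\xi_{(l)}\big)\le B_j:=\sum_{l=j}^{n/2}(w_l-w_{l+1})\,\xi_{(l+1)},$$

where $B_j=0$ for $j>n/2$. We bound these quantities for each choice of weights.

* *Extreme weights.* Only $B_1=\xi_{(2)}$ is nonzero, and $\|B_1\|_k\le K(k)n^{-1/\alpha}$ by (5).
* *Flat weights.* Each $B_j\le2/n$, so $\sum_j\|B_j\|_k^2\le2/n$.
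* *Harmonic weights, with $\alpha=2$.* Here $w_l=w_1/l$ and $w_1\le K/\log(n+1)$. By (5),

$$\|B_j\|_k\le K(k)\,w_1\Big(\frac1n+\sum_{l\ge j}\frac{\sqrt{l/n}}{l^2}\Big)\le\frac{K(k)\,w_1}{\sqrt{jn}}.$$

  Since $\sum_{j\le n/2}w_1/j=1$, we get $\sum_j\|B_j\|_k^2\le K(k)w_1/n$.

In all three cases $\sum_j\|B_j\|_k^2\le K(k)\sigma_\alpha(n)^2$. The sum $\sum_jB_j^2$ is the same whether observations are indexed by time or by rank, so (4) applies to $Z=-\Lambda$. Applying the same argument to $1-\xi$ gives the bound for $\Upsilon$.

It remains to bound $H$. Every term of

$$\Upsilon-\Lambda=\sum_{j\le n/2}w_j\big(\xi_{(n+1-j)}-\xi_{(j)}\big)$$

is nonnegative, so $H\le1/w_1\le n$. Let $u_0=(2K_0)^{-\alpha}$. Then $\kappa(u_0)\le1/2$, that is,

$$F^{-1}(1-u_0)-F^{-1}(u_0)\ge1/2. \tag{6}$$

Put $j_0=\lceil nu_0/2\rceil$. By Chernoff's bound and (6), $\xi_{(n+1-j_0)}-\xi_{(j_0)}\ge1/2$ with probability at least $1-2e^{-nu_0/8}$. The weights are nonincreasing, so $\sum_{j\le j_0}w_j\ge2j_0/n\ge u_0$. On that event $H\le2/u_0$. Hence

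$$\mathbb EH^k\le(2/u_0)^k+2n^ke^{-nu_0/8}\le K(k).\qquad\square$$

**Proof of Proposition 3.** Condition on $\mathcal F_{i-1}$ and drop the stage index. Let $(\xi_j)$ and $(\xi'_j)$ be the two samples attached to $J$, with anchors $\Lambda,\Upsilon$ and $\Lambda',\Upsilon'$. Put $\eta_j=(\xi_j-\Lambda)/(\Upsilon-\Lambda)$. By (1),

$$\tilde D_j=a(p')+s(p')\tilde\xi_j,\qquad\tilde\xi_j=(1-\eta_j)\Lambda'+\eta_j\Upsilon'.$$

We also have $\xi_j=(1-\eta_j)\Lambda+\eta_j\Upsilon$, and both $|\eta_j|$ and $|1-\eta_j|$ are at most $H$. Therefore

$$E:=\max_j|\tilde\xi_j-\xi_j|\le H\big(|\Lambda'-\Lambda|+|\Upsilon'-\Upsilon|\big). \tag{7}$$

Let $F_n$ be the empirical distribution function of $(\xi_j)$, and put $V=\sup|F_n-F|+1/n$. Let $N$ be the first $j$ with $\xi_1+\dots+\xi_j\ge K_0y^h$, or $n$ if there is none. Define $N'$ from $(\xi_j')$ in the same way. Set

$$W_J=1+E/\rho^2+\sqrt n\,V+N+N'.$$

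Then $E\le\rho^2W_J$ and $V\le\rho W_J$.

(a) The two samples have the same law. Hence (7), Lemma A1 and the Cauchy–Schwarz inequality give $\|E\|_k\le K(k)\rho^2$. The DKW inequality gives $\|\sqrt nV\|_k\le K(k)$. By (6), $\mathbb P(\xi\ge1/2)\ge u_0$. So $N$ and $N'$ are stochastically dominated by the waiting time for $\lceil2K_0y^h\rceil$ successes of probability $u_0$, which has all moments.

(b) Let $\bar\xi$ be the mean of $(\xi_j)$, and let $C_n$ be the function $C$ computed under $F_n$. For $z\in[0,1]$,

$$\mu=\int_0^1(1-F),\qquad C(z)=h\int_0^zF+b\int_z^1(1-F).$$

The same formulas hold for $F_n$, and both $C$ and $C_n$ attain their minima in $[0,1]$. Thus $|\bar\xi-\mu|\le V$ and $|\min C_n-C(z^*)|\le(h+b)V$. Define

$$Q_n(q)=\hat Q\big(q;(a(q)+s(q)\xi_j)_j\big)=q\,a(q)+(q\bar\xi-\min C_n)\,s(q).$$

By (2), the function $Q_n-Q$ is $KV$-Lipschitz on $\mathcal P$. Clearly $\hat Q(p;D)=Q_n(p)$. The map $\hat Q(p';\cdot)$ is $(p^h+h+b)$-Lipschitz in the maximum norm, so $|\hat Q(p';\tilde D)-Q_n(p')|\le KE$. The error of $\hat\Delta$ is therefore at most $K(E+\delta V)\le K\rho^2W_J$.

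(c) Let $\zeta=\xi_{(\lceil\tau n\rceil)}$ and $y^\circ(q)=a(q)+s(q)\zeta$. Almost surely there are no ties, so $|F(\zeta)-\tau|\le V$. Assumption A(iv) then gives $|\zeta-z^*|\le V/r$. Consequently

$$Q(q)-G(q,y^\circ(q))=s(q)(h+b)\int_{z^*}^{\zeta}(F(z)-\tau)\,dz\le KV^2. \tag{8}$$

Let $\ell^\circ$ be the line that agrees with $y^\circ$ at $p$ and $p'$. The derivative of $y^\circ$ is $2K_0$-Lipschitz, and $q$ is within $2K_1\rho$ of both $p$ and $p'$. Hence $|\ell^\circ(q)-y^\circ(q)|\le K\rho^2$.

Next, $\ell(p)=y^\circ(p)$. Order statistics are 1-Lipschitz in the maximum norm, so $|\ell(p')-y^\circ(p')|\le K_0E$. It follows that

$$|\ell(q)-\ell^\circ(q)|\le K_0E\,|q-p|/\delta\le KE.$$

Projection onto $\mathcal Y$ cannot lower the concave function $G(q,\cdot)$, whose maximizer lies in $\mathcal Y$. By (8) and the Lipschitz property of $G(q,\cdot)$,

$$Q(q)-G(q,\Pi\ell(q))\le K(V^2+\rho^2+E)\le K\rho^2W_J^2.$$

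(d) In each half of the round the target is constant, and the starting inventory is at most $y^h$. Once $y_t=Y_t$, equality persists for the rest of that half, because demand is nonnegative. So if $y_t>Y_t$ in the $j$th period of the half, no order has been placed in it, and its first $j-1$ demands sum to less than $y^h$. Each demand is at least $1/K_0$ times its error. Hence $j\le N$ in the first half and $j\le N'$ in the second. □

**Proof of Proposition 4.** At most two cells have $d_J=0$, and at most two have $d_J\in(j,j+1]$ for each integer $j\ge0$. If stage $i$ is regular, Proposition 3(a) gives

$$\mathbb E[\Xi_i^6\mid\mathcal F_{i-1}]\le K\sum_J(1+d_J)^{-3}\le K.$$

Applying this to stages $i-1$ and $i$ proves the moment bound.

*Where a regular stage ends.* Call a round on $J=[p,p']$ *wrong* if $d_J>0$ and the round points away from $p^*$. By Assumption A(ii), $Q$ increases across such a cell toward $p^*$ by at least $md_J\delta_i^2$. For a wrong round in a regular stage, Proposition 3(b) therefore gives

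$$1+d_J\le KW_J\le K\Xi_i\sqrt{1+d_J},$$

and so $1+d_J\le K\Xi_i^2$.

Let $J^e$ be the last cell visited in the stage. Suppose that $d_{J^e}>1$ and that its round is not wrong. Then the round points to an existing neighbor, which lies strictly on the same side of $p^*$. The walk stopped, so that neighbor had already been visited. A walk that never revisits a cell is monotone, so the neighbor pointed to $J^e$, and its round was wrong. In every case we conclude that

$$1+d_{J^e}\le K\Xi_i^2,\qquad W_{J^e}\le\Xi_i\sqrt{1+d_{J^e}}\le K\Xi_i^2. \tag{9}$$

This bound does not depend on where the stage started.

*The whole stage.* Work on $\mathcal E_i$. The first cell of stage $i$ meets the last cell of stage $i-1$, and $\delta_{i-1}\le K\delta_i$. By (9) for stage $i-1$, the first cell has $1+d_J\le K\Xi_{i-1}^2$. Every visited cell lies between the first and the last, so every visited cell satisfies

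$$1+d_J\le KX_i^2,\qquad W_J\le KX_i^2.$$

The first inequality bounds the number of rounds. The second, with Proposition 3(d), bounds the number of periods in a round with $y_t\ne Y_t$.

Every price in the stage has $|p_t-p^*|\le K\rho_iX_i^2$. Since $Q'$ is Lipschitz and $Q'(p^*)=0$,

$$G^*-Q(p_t)\le K\rho_i^2X_i^4.$$

The target $Y_t$ comes from the line computed in the preceding round. That round belongs to stage $i$ or is the last round of stage $i-1$. Its cell is within $\delta_i\le K_1\rho_i\le K_1\rho_{i-1}$ of $p_t$, and its variable $W$ is at most $KX_i^2$. Proposition 3(c) and $\rho_{i-1}\le2\rho_i$ give

$$Q(p_t)-G(p_t,Y_t)\le K\rho_i^2X_i^4.$$

Adding the last two displays proves (3). □

## Appendix B: Proofs for the Lower Bound

In this appendix, constants depend only on $\alpha,h$ and $b$.

**A family of profit shapes.** Let $\mathcal P=[\theta_0-0.1,\theta_0+0.1]$, with $\theta_0$ chosen below. Fix a smooth function $\phi$, supported in $[-1,1]$, with $\phi(x)=x$ for $|x|\le1/2$. Choose $\beta\in(0,1/4]$ with $\beta\sup|\phi''|\le0.1$, and put $v_k=4^{1-k}/10$. For a depth $\bar k$ and signs $\omega\in\{-1,1\}^{\bar k}$, define

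$$\theta_k=\theta_{k-1}+\omega_k\beta v_k,\qquad u_\omega(p)=\beta\sum_{k=1}^{\bar k}\omega_kv_k^2\,\phi\Big(\frac{p-\theta_{k-1}}{v_k}\Big),\qquad g_\omega(p)=u_\omega(p)-\frac{(p-\theta_0)^2}2.$$

Write $\theta_\omega=\theta_{\bar k}$.

**Lemma B1.** *On $\mathcal P$ we have $|u_\omega''|\le0.1$, $|u_\omega'|\le0.01$ and $|g_\omega|\le0.01$. The function $g_\omega$ is maximized at $\theta_\omega$. Moreover $|\theta_\omega-\theta_0|\le1/30$, and*

$$\omega_k(\theta_\omega-\theta_{k-1})\ge\tfrac23\beta v_k\quad\text{for every }k. \tag{10}$$

*If $\omega$ and $\omega'$ differ only in coordinate $k$, then $\sup|g_\omega-g_{\omega'}|\le Kv_k^2$.*

**Proof.** Since $\beta v_k+v_{k+1}\le v_k/2$, all terms after the $k$th are supported in $\{|p-\theta_{k-1}|\le v_k/2\}$. The $k$th term is linear on that set, with slope $\omega_k\beta v_k$. So at each point at most one term has a nonzero second derivative, and $|u_\omega''|\le0.1$. Both $u_\omega$ and $u_\omega'$ vanish at the ends of $\mathcal P$, and integration gives the bounds on $u_\omega'$ and $g_\omega$.

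The bounds on $\theta_\omega$ follow from $\sum_{j>k}v_j\le v_k/3$. The same estimate gives $|\theta_\omega-\theta_{k-1}|\le v_k/3$, so $\theta_\omega$ lies in the linear part of every term. Hence

$$g_\omega'(\theta_\omega)=\beta\sum_k\omega_kv_k-(\theta_\omega-\theta_0)=0.$$

As $g_\omega''\le-0.9$, this point is the maximizer. Finally, $g_\omega$ and $g_{\omega'}$ share their first $k-1$ terms, and the remaining terms are bounded by $K\sum_{j\ge k}v_j^2$. □

For densities $f,\tilde f$, let $\mathcal H(f,\tilde f)=1-\int\sqrt{f\tilde f}=\frac12\int(\sqrt f-\sqrt{\tilde f})^2$. For $0<\Delta\le1/8$, let $\Psi_\alpha(\Delta)$ equal $\Delta^\alpha$ if $\alpha<2$, $\Delta^2\log(1/\Delta)$ if $\alpha=2$, and $\Delta^2$ if $\alpha>2$. This function is increasing.

**Lemma B2.** *Suppose each $\omega$ is assigned an instance, and the following hold with constants independent of $\omega$ and $\bar k$.*

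*(i) A period with price $p$ loses at least $(p-\theta_\omega)^2/K$.*

*(ii) If $\sup|g_\omega-g_{\omega'}|\le\Delta\le1/8$, then at every price the two demand densities satisfy $\mathcal H\le K\Psi_\alpha(\Delta)$.*

*Then for every $T\ge2$ there is a depth $\bar k$ for which every policy has regret at least $\Gamma_\alpha(T)/K$ on some instance.*

**Proof.** Let $c_0>0$ be a small constant with $c_0\sigma_\alpha(1)\le v_1^2$. Let $k(t)$ be the least $k\ge1$ with $v_k^2\le c_0\sigma_\alpha(t)$. Then $v_{k(t)}^2\ge c_0\sigma_\alpha(t)/16$. Take $\bar k=k(T)$.

Fix $t\le T$ and $k=k(t)$, and let $\omega,\omega'$ differ only in coordinate $k$. In each of the three cases for $\alpha$, we have $\sup_{t\ge1}t\,\Psi_\alpha(c\,\sigma_\alpha(t))\to0$ as $c\to0$. By Lemma B1 and (ii), we can therefore choose $c_0$, independently of $t$, so that $\mathcal H\le1/(8t)$ at every price.

Condition on the policy's randomization. The same demand history then leads to the same price in both instances. Integrating out one demand at a time, starting with the last, shows that the two joint densities $f,\tilde f$ of $(D_1,\dots,D_{t-1})$ satisfy $\int\sqrt{f\tilde f}\ge(1-\frac1{8t})^t$. By Cauchy–Schwarz, their total variation distance is at most

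$$\Big(1-\big(1-\tfrac1{8t}\big)^{2t}\Big)^{1/2}\le\tfrac12.$$

The two instances share $\theta_{k-1}$, so

$$\mathbb P_\omega\big(\omega_k(p_t-\theta_{k-1})\le0\big)+\mathbb P_{\omega'}\big(\omega'_k(p_t-\theta_{k-1})\le0\big)\ge\tfrac12.$$

By (10) and (i), each event costs at least $v_k^2/K$ in its own instance. Averaging over all $\omega$, the expected loss in period $t$ is at least $\sigma_\alpha(t)/K$. Summing over $t\le T$ gives an average regret of at least $\Gamma_\alpha(T)/K$. □

**Proof of Theorem 3(a).** Let $\epsilon=e^Z$ with $Z\sim\mathrm{Beta}(\alpha,\alpha)$, and define

$$\nu=\mathbb E\epsilon,\qquad c=\nu^{-1}\min_z\mathbb E\big[h(z-\epsilon)^++b(\epsilon-z)^+\big].$$

Take $\theta_0=c+1$ and $\mathcal Y=[0,4]$. In instance $\omega$, demand is $\lambda_\omega(p)\epsilon$, where

$$\lambda_\omega(p)=\frac{e^{g_\omega(p)}}{p-c}.$$

Demand never exceeds $e^{1.01}/0.9<3.1$, so Assumption A(iii) holds. The optimized profit is

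$$Q(p)=\nu(p-c)\lambda_\omega(p)=\nu e^{g_\omega(p)}.$$

Lemma B1 now gives Assumption A(i) and (ii), with $p^*=\theta_\omega$ and uniform constants. Integrating A(ii) gives condition (i) of Lemma B2.

The normalized error $\xi=(e^Z-1)/(e-1)$ has a positive continuous density on $(0,1)$, which gives A(iv). It is a bi-Lipschitz image of $Z$, which gives A(v) with exponent $\alpha$.

It remains to check condition (ii) of Lemma B2. At a fixed price, log-demand in two instances differs by a shift of size $|g_\omega(p)-g_{\omega'}(p)|$. Since $\Psi_\alpha$ is increasing, it suffices to treat a shift of exactly $\Delta\in(0,1/8]$. Let $f(x)\propto(x(1-x))^{\alpha-1}$ be the density of $Z$.

On $[0,2\Delta]\cup[1-2\Delta,1+\Delta]$, both $f(x)$ and $f(x-\Delta)$ are at most $K\Delta^{\alpha-1}$. On $[2\Delta,1-2\Delta]$, the mean value theorem gives

$$\big|\sqrt{f(x)}-\sqrt{f(x-\Delta)}\big|\le K\Delta\min\{x,1-x\}^{(\alpha-3)/2}.$$

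Elsewhere both densities vanish. Hence

$$\mathcal H\le K\Delta^\alpha+K\Delta^2\int_{2\Delta}^{1/2}x^{\alpha-3}\,dx\le K\Psi_\alpha(\Delta).$$

Lemma B2 yields the bound. The conditions of CCA are checked in Appendix C. □

**Proof of Theorem 3(b).** Let $\chi$ equal $-1$ on $[0,\tau/2)$, $1$ on $[\tau/2,\tau]$, and $0$ elsewhere. Then $\int\chi=0$ and $\int x\chi(x)\,dx=\tau^2/4$. Take $\theta_0=4/\tau^2$ and $\mathcal Y=[0,1]$. At price $p$, let demand have density $1+\vartheta_\omega(p)\chi$ on $[0,1]$, where

$$\vartheta_\omega(p)=\frac{\theta_0}{p+h}\Big(g_\omega(p)-\frac{p-\theta_0}2\Big).$$

By Lemma B1, the bracket has absolute value at most $0.06$ and derivative at most $-0.39$. Since $p\ge\theta_0-0.1\ge3.9$, the function $\vartheta_\omega$ is decreasing and $|\vartheta_\omega|\le0.07$. So the density lies in $[1/2,3/2]$, and demand decreases stochastically in price.

The optimal stocking level is $\tau$ at every price. Mean demand is $1/2+\vartheta_\omega/\theta_0$. The optimal holding and backlog cost is $A_0-h\vartheta_\omega/\theta_0$, where $A_0$ is its value for uniform demand. Therefore

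$$Q(p)=\theta_0/2-A_0+g_\omega(p).$$

This function is smooth with $Q''\le-0.9$, which gives condition (i) of Lemma B2. The densities are bounded below, so $\mathcal H\le K(\vartheta_\omega-\vartheta_{\omega'})^2\le K\Delta^2$. Lemma B2 with any $\alpha>2$ completes the proof. □

## Appendix C: A Technical Comparison with Chen, Chao and Ahn (2019)

CCA take demand to be $\lambda(p)\epsilon$ or $\lambda(p)+\epsilon$, where $\lambda$ is strictly decreasing and $\epsilon\in[l,u]$. In the multiplicative case $\lambda>0$ and $l>0$, and in the additive case $\mathbb E\epsilon=0$. We use only the following consequences of their Assumptions 1 and 1′, listed with their numbering.

* (ii) $\lambda'\ne0$ and $\lambda\lambda''/(\lambda')^2<2$ on $\mathcal P$.
* (v) $\lambda$ has bounded first and second derivatives on $\mathcal P$.
* (vi) The density of $\epsilon$ is bounded away from zero on $[l,u]$.
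* (viii) The unconstrained optimal price lies in $\mathcal P$, so that $Q'(p^*)=0$. Also $\bar y(p)\in\mathcal Y$ for all $p\in\mathcal P$.

**Proof of Proposition 1.** With $a,s,\xi$ as in Section 2, condition (v) gives A(i), and condition (viii) gives A(iii). By (vi), the density of $\xi$ is at least some $r>0$ on $[0,1]$. This gives A(iv) and $\kappa(u)\le2u/r$, which is A(v) with $\alpha=1$.

In both models $Q(p)=\nu(p-c)\lambda(p)-c'$ for constants $\nu>0$, $c$ and $c'$. Let $\psi(p)=p+\lambda(p)/\lambda'(p)$. Then

$$Q'=\nu\lambda'\,(\psi-c),\qquad\psi'=2-\frac{\lambda\lambda''}{(\lambda')^2}>0,\qquad\psi(p^*)=c.$$

For $p\ne p^*$ it follows that

$$\frac{Q'(p)}{p^*-p}=\nu\,|\lambda'(p)|\,\frac{\psi(p)-\psi(p^*)}{p-p^*}.$$

The right side extends to a positive continuous function on the compact set $\mathcal P$. Its minimum is a valid constant $m$ in A(ii). □

**The lower-bound instances.** Finally, we check the instances of Theorem 3(a), with $\alpha=1$, against CCA's Assumption 1. Put $\varphi=\log\lambda_\omega$ and $x=p-\theta_0\in[-0.1,0.1]$. Lemma B1 gives

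$$\varphi'=-1-\frac{x^2}{1+x}+u_\omega'\le-0.99,\qquad|\varphi''|=\big|(1+x)^{-2}-1+u_\omega''\big|\le0.34.$$

Thus $\lambda_\omega$ is strictly decreasing, and

$$\frac{\lambda_\omega\lambda_\omega''}{(\lambda_\omega')^2}=1+\frac{\varphi''}{(\varphi')^2}\in\big[\tfrac12,\tfrac32\big].$$

This lies in the interval $(0,2)$ required by their part (ii). It also makes the marginal revenue $\psi$ increasing in price, so revenue is concave in mean demand, which is their part (i).

Their parts (iii) and (v) require bounded derivatives of $Q$ and $\varphi$, and follow from Lemma B1. Their part (iv) holds because both demand and log-demand have positive mean. Their part (vi) holds because $\epsilon$ has density $1/z$ on $[1,e]$.

Their part (viii) also requires feasibility of the optimum when $\varphi$ is replaced by its tangent at any $q\in\mathcal P$. The optimal price of that tangent model is $c-1/\varphi'(q)$. As a function of $q$, this is $\frac12$-Lipschitz and fixes $\theta_\omega$. Its distance from $\theta_0$ is therefore at most $\frac1{30}+\frac12\cdot\frac4{30}=0.1$, so it lies in $\mathcal P$. The tangent exceeds $\varphi$ by less than $0.01$ on $\mathcal P$. Demand in the tangent model thus stays below $4$, and its optimal stocking level lies in $\mathcal Y$. □
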